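# Signed Gains in SGD with Coordinate Sampling: Noise-Induced Drift, Biased Averages and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MUSKETEER algorithm of Leluc and Portier can sample coordinates in proportion to the absolute values of the accumulated signed gradient estimates. The averaged gains vanish near a minimizer, so the limiting policy is a ratio $0/0$. We determine its behavior for learning rates $\gamma t^{-\alpha}$ with $1/2<\alpha<1$. Almost surely, the accumulated gains stop changing sign and grow like $\sqrt t$, and the policy follows an explicit ordinary differential equation in logarithmic time. When the Hessian commutes with the diagonal matrix of noise variances, the policy has a deterministic limit that depends on the problem only through these variances. In other cases the limit can be random, and in dimension four the policy can cycle forever on a strongly convex quadratic. Whenever the policy converges, even to the uniform one, the Polyak–Ruppert average has a bias of the same order as its standard deviation. We compute this bias exactly.

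**Keywords:** coordinate descent, adaptive sampling, stochastic approximation, noise-induced drift, Polyak–Ruppert averaging.

## 1 Introduction

Stochastic coordinate gradient descent (SCGD) minimizes a function $f$ on $\mathbb R^p$ by moving one random coordinate at a time along a noisy partial derivative. To learn which coordinates to favor, Leluc and Portier (2022) proposed MUSKETEER. Its basic version records the sum $S_t$ of the importance-weighted gradient estimates. It converts their average into probabilities by either a softmax or an $\ell_1$ normalization.

For the softmax, their Theorem 5 states that the policy becomes uniform, because $S_t/t\to0$. The $\ell_1$ normalization is scale invariant, so this argument says nothing about it. This paper asks: *what does the $\ell_1$ policy learn once the gradients it observes are essentially centered noise?*

One might expect $S_t$ to behave like a random walk, with a direction that wanders forever. Instead, the randomness of its direction dies out. Informally, the iterate integrates the same noise as $S_t$ and is pulled back to the minimizer, and the gradients collected on the way back cancel that noise. The cancellation is imperfect, because the importance weights change in between. What remains is a drift of order $1/\|S_t\|$, which governs the algorithm.

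**Contributions.**

*(i) (Dynamics)* The signs of $S_t$ freeze almost surely, and the policy tracks an explicit flow on the simplex that depends on the frozen signs (Theorem 1). For suitable starting conditions, every sign pattern and every attractor has positive probability (Theorem 2).

*(ii) (Inference)* We obtain limit laws for the last iterate and for the averaged iterate (Theorem 3). The averaged iterate violates the usual central limit theorem. In the isotropic case, the second moment of its limit law is $1+(1-\lambda)(1-1/p)$ times that of uniform sampling, where $\lambda$ is the exploration rate.

*(iii) (Regimes)* Deterministic limits, random limits and limit cycles all occur (Theorems 4–6).

**Related work.** Leluc and Portier (2022, Remark 12) leave open the weak convergence of the rescaled MUSKETEER iterates. Theorem 3 answers this for signed $\ell_1$ gains in our range of parameters. Limit theorems for conditioned SGD assume that the conditioning matrix converges (Leluc and Portier, 2020) or varies slowly. In particular, An and Huo (2026) prove the Polyak–Ruppert central limit theorem when the inverse preconditioner has increments $O(t^{-\chi})$ with $\chi>(1+\alpha)/2$. Their examples of a non-negligible remainder are prescribed deterministic sequences, not trajectories of an algorithm. Here the increments have order $t^{-1/2}$, their remainder is $H^{-1}S_t/t$, and we find its exact asymptotics.

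Noise-induced drifts given by a Lyapunov equation are known from small-mass limits (Hottovy et al., 2015) and area anomalies (Friz et al., 2015). Our averaging step uses the integration by parts of Hottovy et al. A related drift moves SGD along manifolds of minimizers (Katzenberger, 1991; Li et al., 2022). These are finite-horizon results with smooth coefficients. Here the horizon is infinite, and the coefficients are singular at $S=0$ and on the coordinate hyperplanes. We escape the hyperplanes by an instability argument in the spirit of Pemantle (1990), combined with the Ornstein–Uhlenbeck Poisson equation of Stein's method (Barbour, 1990; Götze, 1991). The treatment of limit sets and attractors follows Benaïm (1999).

**Outline.** Section 2 defines the algorithm and the limiting vector field. Section 3 states the general results, and Section 4 describes the three regimes. Proofs are in Appendix A, and the classical results they use are stated in Appendix B.

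## 2 Mathematical Background

### 2.1 Notation and problem set-up

**Notation.** The $k$-th coordinate of $v$ is $v^k$. Absolute values, signs and products of vectors are taken coordinatewise. The Euclidean norm is $\|\cdot\|$ and the canonical basis is $(e_k)$. The probability simplex is $\mathcal P$, with relative interior $\mathcal P^\circ$. Put $\varphi(v)=|v|/\|v\|_1$, and let $\varphi(0)$ be uniform.

**Problem set-up.** Fix $p\ge2$, an exploration size $T\ge1$, an exploration rate $\lambda\in(0,1)$, and learning rates $\gamma_t=\gamma t^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$. Write $\beta=\lambda/p$ and $d^k(\pi)=(1-\lambda)\pi^k+\beta$. To allow shifted learning rates, the clock starts at a positive multiple $t_\circ$ of $T$, with $S_{t_\circ}=0$. At time $t$, set

$$\pi_t=\varphi(S_{T\lfloor t/T\rfloor}),\qquad d_t=d(\pi_t).$$

Draw a coordinate $\zeta=\zeta_{t+1}$ with law $d_t$ and a gradient estimate $g_t$, and update

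$$\theta_{t+1}=\theta_t-\gamma_{t+1}g_t^\zeta e_\zeta,\qquad S_{t+1}=S_t+\frac{g_t^\zeta}{d_t^\zeta}e_\zeta. \tag{1}$$

This is MUSKETEER with signed gains and $\ell_1$ normalization. Let $\mathcal F_t$ be the history before these draws. Fix a point $\theta^\star$, and put $X_t=\theta_t-\theta^\star$ and $\Omega^\star=\{\theta_t\to\theta^\star\}$. Two assumptions are in force throughout.

**Assumption 1 (Conditional independence).** Given $\mathcal F_t$, the variables $\zeta_{t+1}$ and $g_t$ are independent.

**Assumption 2 (Nondegenerate minimizer).** There are a symmetric matrix $H\succ0$, a matrix $\Lambda=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$, and constants $r_0,C_0>0$ such that, on $\{\|X_t\|\le r_0\}$, we have $\|g_t\|\le C_0$ and

$$\|\mathbb E[g_t|\mathcal F_t]-HX_t\|\le C_0(\|X_t\|^2+\gamma_t),\qquad \big|\mathbb E[(g_t^k)^2|\mathcal F_t]-\sigma_k^2\big|\le C_0(\|X_t\|+\gamma_t).$$

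**Running Example (ERM).** Let $f$ be an average of finitely many $C^3$ losses, and let $\theta^\star$ be a local minimizer with Hessian $H\succ0$. Suppose that each sampled partial derivative has positive variance at $\theta^\star$. Then Assumption 2 holds for sampled gradients, and for finite differences of width $O(\gamma_t)$. Conditions ensuring $\mathbb P(\Omega^\star)=1$ are given by Leluc and Portier (2022, Appendix B.1).

### 2.2 The limiting vector field

For $\pi\in\mathcal P$, let $d=d(\pi)$ and $D=\mathrm{Diag}(d)$. Let $\Sigma=\Sigma(\pi)\succ0$ solve

$$DH\Sigma+\Sigma HD=D\Lambda. \tag{2}$$

Set $B=(H\Sigma-\Lambda/2)D^{-1}$. Equation (2) says that $B$ is antisymmetric. Since $H\Sigma H$ is symmetric, $B$ is the unique solution of

$$HDB+BDH=\tfrac12(H\Lambda-\Lambda H). \tag{3}$$

For a sign vector $s\in\{-1,1\}^p$, define

$$b_s^k(\pi)=(1-\lambda)\Big\{\frac{\sigma_k^2(1-\pi^k)}{2(d^k)^2}+\frac{\pi^k}{d^k}\sum_js^js^kB_{jk}\Big\},\qquad \bar b_s=\sum_kb_s^k. \tag{4}$$

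Let $\Phi^s$ be the flow of the smooth vector field $V_s(\pi)=b_s(\pi)-\bar b_s(\pi)\pi$. The next two properties hold for every Hessian.

**Proposition 1 (Repulsion and growth).** *There is $c_0>0$ such that, for every $s$:*

*(a) $V_s^k(\pi)\ge c_0$ whenever $\pi^k\le c_0$;*

*(b) $\sum_kd^kb_s^k(\pi)/\pi^k\ge c_0$ on $\mathcal P^\circ$.*

## 3 Main Theoretical Results

The natural clock of the policy is $\tau_t=\sum_{t_\circ\le n<t}\max(1,\|S_n\|_1)^{-2}$.

**Theorem 1 (Almost sure dynamics).** *Almost surely on $\Omega^\star$, there is a random $s\in\{-1,1\}^p$ with the following properties.*

*(a) For all large $t$, $\operatorname{sign}(S_t)=s$. Moreover, $|S_t^k|\asymp\sqrt t$ for every $k$, so that $\tau_t\asymp\log t$.*

*(b) For every $L>0$,*

$$\sup_{n\ge t,\ \tau_n\le\tau_t+L}\big\|\pi_n-\Phi^s_{\tau_n-\tau_t}(\pi_t)\big\|\longrightarrow0\qquad(t\to\infty).$$

*The limit set of $(\pi_t)$ is a compact $\Phi^s$-invariant subset of $\mathcal P^\circ$.*

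*(c) If $\pi_t\to\pi_\infty$, then $S_t/\sqrt t\to\mu:=\sqrt{2\bar b_s(\pi_\infty)}\;s\pi_\infty$. No coordinate of $\mu$ is zero.*

An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods.

**Theorem 2 (Attractors have positive probability).** *Fix a sign vector $s$ and an attractor $\mathcal A\subset\mathcal P^\circ$ of $\Phi^s$. Suppose that $t_\circ$ is large enough and $\|X_{t_\circ}\|\le\sqrt{\gamma_{t_\circ}}$. Then, with positive probability, $\theta_t\to\theta^\star$, the signs freeze at $s$, and the limit set of $(\pi_t)$ is contained in $\mathcal A$.*

Let $\bar\theta_t$ be the average of $\theta_{t_\circ},\dots,\theta_{t-1}$. Let $Z$ be a standard Gaussian vector independent of the whole run.

**Theorem 3 (Weak convergence).** *Suppose that $\mathbb P(\Omega^\star)=1$. The following limits hold jointly with any fixed random variable of the run.*

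*(a) $\Sigma(\pi_t)^{-1/2}(\theta_t-\theta^\star)/\sqrt{\gamma_t}\rightsquigarrow Z$, whether or not the policy converges.*

*(b) If $\pi_t\to\pi_\infty$ almost surely and $D_\infty=\mathrm{Diag}(d(\pi_\infty))$, then*

$$\sqrt t\,(\bar\theta_t-\theta^\star)\rightsquigarrow H^{-1}\mu+H^{-1}(\Lambda D_\infty^{-1})^{1/2}Z.$$

With a fixed policy, the classical limit consists of the Gaussian term alone. The additional term $H^{-1}\mu$ is never zero.

**Remark 1 (Scope).** The proof uses $\alpha<1$ to separate two time scales, and a fixed $\lambda$ to keep the constants uniform. It does not cover $\alpha=1$ or $\lambda_n=1/\log n$, both of which appear in the experiments of Leluc and Portier (2022). The limiting objects do not depend on $T$, $\gamma$ or $\alpha$.

## 4 Long-Run Regimes of MUSKETEER

The first regime includes all diagonal Hessians. It also includes all Hessians when the variances are equal.

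**Theorem 4 (Deterministic limit).** *Suppose that $H\Lambda=\Lambda H$. Almost surely on $\Omega^\star$, $\pi_t$ converges to the unique $\pi\in\mathcal P^\circ$ such that*

$$\frac{\pi^k(d^k)^2}{1-\pi^k}\ \propto\ \sigma_k^2,\qquad k=1,\dots,p.$$

*Moreover, $|S_t^k|/\sqrt t\to\sigma_k\sqrt{(1-\lambda)\pi^k(1-\pi^k)}/d^k$.*

As $\lambda\to0$, the relation becomes $(d^k)^3/(1-d^k)\propto\sigma_k^2$. The signed gains thus learn the noise levels through a two-thirds power law, although the algorithm never forms a square.

**Remark 2 (A uniform limit with a biased average).** Take $H=\mathrm{Id}$ and $\sigma_k=\sigma$, with $\mathbb P(\Omega^\star)=1$. The policy tends to the uniform one, and the last iterate has the same limit law as under uniform sampling. Yet

$$\sqrt t\,(\bar\theta_t-\theta^\star)\rightsquigarrow\sigma\sqrt{(1-\lambda)(p-1)}\;s+\sigma\sqrt p\;Z.$$

For large $p$ and small $\lambda$, the second moment is almost doubled. The usual 95% interval for one coordinate then has asymptotic coverage close to 83%.

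**Theorem 5 (Random limit).** *Let $p=2$, $H_{12}\ne0$ and $\sigma_1\ne\sigma_2$. Almost surely on $\Omega^\star$, $\pi_t$ converges to the unique solution in $\mathcal P^\circ$ of*

$$\sigma_1^2\,\frac{\pi^2d^2}{\pi^1d^1}-\sigma_2^2\,\frac{\pi^1d^1}{\pi^2d^2}=s^1s^2\,\frac{(\sigma_2^2-\sigma_1^2)H_{12}}{d^1H_{11}+d^2H_{22}}, \tag{5}$$

*where the superscripts on $\pi,d,s$ are coordinates. The two values of $s^1s^2$ give different solutions. Under the starting conditions of Theorem 2, both have positive probability. If also $\mathbb P(\Omega^\star)=1$, then $(\theta_t-\theta^\star)/\sqrt{\gamma_t}$ converges to a non-Gaussian mixture of two Gaussian laws.*

**Theorem 6 (Limit cycle).** *For $p=4$, there exist $H$, $\Lambda$ and $\lambda$ with the following property. Let $f(\theta)=\theta^\top H\theta/2$ and $g_t=H\theta_t+\Lambda^{1/2}\xi_{t+1}$, where the $\xi_t$ are independent Rademacher vectors. Under the starting conditions of Theorem 2, with positive probability, $\theta_t\to0$ while the limit set of $(d_t)$ is a closed curve that is not a point.*

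## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

On $\{\pi^k=0\}$ we have $V_s^k=(1-\lambda)\sigma_k^2/(2\beta^2)$, so (a) follows by continuity. The antisymmetry of $B$ gives

$$\sum_k\frac{d^kb_s^k}{\pi^k}=(1-\lambda)\sum_k\frac{\sigma_k^2(1-\pi^k)}{2d^k\pi^k}.$$

Some $\pi^k$ is at most $1/2$, which proves (b). ∎

### A.2 The rescaled recursion

Fix a large *reference time* $t\in T\mathbb N$ and work conditionally on $\mathcal F_t$. Put $\eta=T\gamma_t$ and

$$w_i=\sqrt{\gamma_t}\,S_{t+iT},\qquad x_i=\frac{\sqrt{\gamma_t}}{\gamma_{t+iT}}X_{t+iT},\qquad z_{i+1}=\sqrt{\gamma_t}\sum_{n=t+iT}^{t+(i+1)T-1}g_n^{\zeta_{n+1}}e_{\zeta_{n+1}}.$$

Write $\Delta$ for the increment from $i$ to $i+1$, and $\mathbb E_i$ for expectation given $\mathcal F_{t+iT}$. We abbreviate $(w_i,x_i,z_{i+1})$ to $(w,x,z)$. Let $D_w=\mathrm{Diag}(d(\varphi(w)))$ and $a^k(w)=1/d^k(\varphi(w))$.

Fix a small $r_1\le r_0/2$. The policy is constant within a block, and the iterate moves by $O(\gamma_t)$ there. Hence, if $i\le t$ and $\|X_{t+iT}\|\le r_1$, the assumptions give

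$$\Delta w=a(w)z,\qquad \Delta x=-z+O\big((1+\|x\|)/t\big),\qquad \|z\|\le C\sqrt\eta, \tag{6}$$

$$\begin{aligned}\mathbb E_iz&=\eta\Big[\frac{\gamma_{t+iT}}{\gamma_t}D_wHx+O\big(\sqrt\eta(1+\|x\|^2)\big)\Big],\\ \mathbb E_izz^\top&=\eta\big[D_w\Lambda+O\big(\sqrt\eta(1+\|x\|)\big)\big].\end{aligned} \tag{7}$$

Let $Q=1+x^\top Hx$. We have $D_w\succeq\beta\,\mathrm{Id}$, $\sqrt\eta\|x\|\le Cr_1$, $1/t=o(\eta)$ and $|\Delta Q|\le C\sqrt{\eta Q}$. For small $r_1$ and each integer $q\ge1$, Taylor's formula therefore gives

$$\mathbb E_i\Delta(Q^q)\le-c_q\eta Q^q+C_q\eta. \tag{8}$$

On each closed orthant minus the origin, $a$ is smooth and homogeneous of degree zero. Its derivatives of order $j$ are thus $O(\|w\|^{-j})$. Let $\tilde a(w)$ be the value of $a$ at the vector with coordinates $\sqrt{1+(w^k)^2}$. Then $a-\tilde a$, $\nabla\tilde a$ and $\nabla^2\tilde a$ are all $O(1/(1+\|w\|))$.

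The corrected gain $U=w+\tilde a(w)x$ satisfies

$$\Delta U=(a-\tilde a)(w)z+(\Delta\tilde a)x_{i+1}+O\big((1+\|x\|)/t\big).$$

Consequently,

$$\|\Delta U\|\le C\sqrt Q\Big(\frac{\sqrt\eta}{1+\|w\|}+\frac1t\Big),\qquad \|\mathbb E_i\Delta U\|\le\frac{C\eta Q}{1+\|w\|}+\frac{C\sqrt Q}t. \tag{9}$$

**Lemma 1 (Moment bounds).** *For large $n_0\in T\mathbb N$, let $\nu_0$ be the first multiple of $T$ from $n_0$ onward at which $\|X_t\|>r_1$. Almost surely,*

$$\sup_{t\ge n_0,\ t\in T\mathbb N}\mathbb E\Big[\Big(\frac{\|X_t\|^4}{\gamma_t^2}+\frac{\|S_t\|^2}t\Big)\mathbf 1_{t<\nu_0}\Big|\mathcal F_{n_0}\Big]<\infty.$$

**Proof.** Write $\hat x_t,\hat U_t$ for $x_0,U_0$ at reference time $t$. Changing the reference time to $t+T$ multiplies $(w_1,x_1)$ by $\rho=(\gamma_{t+T}/\gamma_t)^{1/2}$, where $1-\rho\asymp1/t$. So (8) with $q=2$ bounds the first term.

Also $\hat U_{t+T}=\rho U_1+O(\|x_1\|/t)$. By (9), on $\{t<\nu_0\}$,

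$$\mathbb E_0\|\hat U_{t+T}\|^2\le\Big(1-\frac ct\Big)\|\hat U_t\|^2+\frac{C\|\hat U_t\|\sqrt{Q_0}}t+C\eta Q_0^{3/2}\le\|\hat U_t\|^2+C\eta Q_0^{3/2}.$$

Sum this inequality, using $\sum_{n\le t}\gamma_n\le Ct\gamma_t$ and $\sqrt{\gamma_t}\|S_t\|\le\|\hat U_t\|+C\|\hat x_t\|$. ∎

### A.3 Averaging over one window

Put $\varepsilon=1/\|w_0\|_1$ and $M=\varepsilon^{-\delta}$, with $\delta>0$ small. For $K\ge1$, call the reference time $t$ *$K$-admissible* if

$$\|S_t\|_1^2\le Kt\quad\text{and}\quad\|x_0\|\le M.$$

Call it *interior* if $\min_k|w_0^k|\ge M^3$. In Lemmas 2–5, $t$ is $K$-admissible and $\varepsilon$ is below a threshold depending on $K$.

Admissibility gives $\varepsilon^{-2}\le K\gamma t^{1-\alpha}$. Since $\alpha>1/2$, there is $\kappa\in(0,1/4]$, depending only on $\alpha$, such that

$$1/t\le C\varepsilon^2\eta,\qquad \sqrt\eta\le C\varepsilon^{1+4\kappa}. \tag{10}$$

The notation $\tilde O(v)$ means a quantity bounded by $CM^jv$, where $j$ is an absolute constant. We fix $\delta$ so small that $\tilde O(\varepsilon^\kappa)=o(1)$ in each of the finitely many uses below.

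Our windows consist of $I$ blocks, with $1/\varepsilon\le I\eta\le2M^5/\varepsilon$. In particular, $I/t=\tilde O(\varepsilon)$. By Azuma's inequality, a martingale started at zero with increments $\tilde O(v\sqrt\eta)$ remains $\tilde O(v/\sqrt\varepsilon)$ throughout the window, except with probability $Ce^{-M}$.

Let $\nu$ be the first $i$ such that $\|x_i\|>M^2$ or $\|w_i-w_0\|>M^{10}$. Write $D=D_{w_0}$. For $i<I\wedge\nu$, estimates (6)–(9) apply, and

$$\mathbb E_iz=\eta[DHx+\tilde O(\varepsilon)],\qquad \mathbb E_izz^\top=\eta[D\Lambda+\tilde O(\varepsilon)]. \tag{11}$$

**Lemma 2 (Confinement).** *With probability at least $1-\varepsilon^5$, we have $\nu>I$ and $\|x_I\|\le M/2$.*

**Proof.** By (8), $\mathbb EQ_{I\wedge\nu}^q\le C(M^{2q}+I\eta)$ and $\mathbb E[Q_I^q\mathbf 1_{\nu>I}]\le C$. Markov's inequality with a large $q$ handles both conditions on $x$.

By (9), $\|\mathbb E_i\Delta U\|\le CM^4\varepsilon\eta$ and $\Delta U=\tilde O(\varepsilon\sqrt\eta)$ before $\nu$. Azuma's inequality gives $\|w_i-w_0\|\le CM^9$ up to $I\wedge\nu$, so the condition on $w$ is not triggered. ∎

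**Lemma 3 (Noise-induced drift).** *Let $t$ be interior, $s=\operatorname{sign}(w_0)$ and $I=\lceil M^2/(\varepsilon\eta)\rceil$. With probability at least $1-\varepsilon^4$, the event of Lemma 2 holds, $\max_{i\le I}\|w_i-w_0\|\le CM^2$, and*

$$|w_I|=|w_0|+M^2b_s(\pi_t)+O(M).$$

**Proof.** Stop at $\nu$, or earlier if $\|w_i-w_0\|>M^3/2$. Until then, $w_i$ stays in one open orthant. By (6) and (11),

$$\mathbb E_i\Delta(xx^\top)=\eta\big[D\Lambda-DHxx^\top-xx^\top HD+\tilde O(\varepsilon)\big],$$

and $\Delta(xx^\top)=\tilde O(\sqrt\eta)$. Sum over $i$, apply Azuma's inequality, and invert the Lyapunov operator in (2). Uniformly in $m\le I$ up to the stopping time, this gives

$$\eta\sum_{i<m}x_ix_i^\top=m\eta\,\Sigma(\pi_t)+\tilde O(\varepsilon^{-1/2}). \tag{12}$$

Now let $v=w+a(w)x$. By (6) and (10),

$$\Delta v^k=\sum_j\partial_ja^k(w)\,a^j(w)z^j(x^k-z^k)+\tilde O(\varepsilon^2\eta).$$

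Hence $\Delta v=\tilde O(\varepsilon\sqrt\eta)$, and

$$\mathbb E_i\Delta v^k=\eta\Big[\sum_j\partial_ja^k(w_0)(Hx)^jx^k-\sigma_k^2\partial_ka^k(w_0)+\tilde O(\varepsilon^2)\Big].$$

Sum this identity using (12), and substitute

$$\partial_ja^k(w_0)=-\frac{\varepsilon(1-\lambda)s^j(\mathbf 1_{j=k}-\pi^k)}{(d^k)^2},\qquad (H\Sigma)_{jk}=\frac{\sigma_k^2}2\mathbf 1_{j=k}+B_{jk}d^k.$$

With Azuma's inequality, we obtain $v_m-v_0=m\eta\varepsilon\,s\,b_s(\pi_t)+\tilde O(\sqrt\varepsilon)$. Since $\|v-w\|\le C\|x\|$, the displacement of $w$ is $O(M^2)$, and the additional stopping rule is not triggered. At $m=I$, use $\|x_0\|,\|x_I\|\le M$. ∎

### A.4 Escape from the coordinate hyperplanes

**Lemma 4.** *Let $I=\lceil M^5/(\varepsilon\eta)\rceil$. With probability at least $1/2$, the time $t+IT$ is $2K$-admissible and interior, and its parameter $\varepsilon'$ is at most $2\varepsilon$.*

**Proof.** By Lemma 2, it suffices to show for each $k$ that $|w_I^k|\ge M^4/2$ with probability $1-o(1)$. We may assume $|w_0^k|\le2M^{10}$. All processes are stopped at $I\wedge\nu$.

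*Step 1: a slow variable.* Set

$$\Psi(v)=\beta v+\tfrac12(1-\lambda)\varepsilon v|v|,\qquad y=\Psi(w^k)+x^k.$$

Then $\Psi'(w^k)a^k(w)=1+\tilde O(\varepsilon^2)$ and $\Psi''=(1-\lambda)\varepsilon\operatorname{sign}$. Taylor's formula with integral remainder gives

$$\Delta y=\tilde O(\varepsilon^2\sqrt\eta),\qquad \mathbb E_i\Delta y=c_*\varepsilon\eta\,[\vartheta_i+\tilde O(\varepsilon)],\qquad c_*=\frac{(1-\lambda)\sigma_k^2}{2\beta}. \tag{13}$$

Here $|\vartheta_i|\le1$. Moreover, $\vartheta_i=\operatorname{sign}(y-x^k)$ when $|y-x^k|>C\sqrt\eta$, because $w^k$ cannot then cross zero in one block. The martingale part of $y$ is uniformly $\tilde O(\varepsilon^{3/2})$, both in $L^2$ and with high probability.

*Step 2: a Poisson equation.* Let $\mathcal L$ be the Ornstein–Uhlenbeck generator with drift $-DHx$ and diffusion matrix $D\Lambda$. For the process started at $x$, the $k$-th coordinate at time $r$ has law $\mathcal N(\langle m_r,x\rangle,v_r)$, where $m_r=e^{-rHD}e_k$. Uniformly in $D$,

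$$\|m_r\|+|v_r-v_\infty|\le Ce^{-cr},\qquad v_r\ge c\min(r,1).$$

Put $\varrho=\varepsilon^{1/2+2\kappa}$, so that $\sqrt\eta\le C\varrho^2$ and $\varepsilon\le\varrho$. Define

$$F_v(u)=\mathbb E\operatorname{sign}\big(u+\sqrt{v+\varrho^2}\,Z^1\big),\qquad F=F_{v_\infty},$$

$$\psi(x,y)=\int_0^\infty\big[F_{v_r}(y-\langle m_r,x\rangle)-F(y)\big]\,dr.$$

Then $\mathcal L\psi=F(y)-F_0(y-x^k)$, with $\mathcal L$ acting on $x$.

For $r\le1$, the derivatives of order $j$ of the integrand are bounded by $C(r+\varrho^2)^{-j/2}$. For $r\ge1$, they are bounded by $Ce^{-cr}(1+\|x\|)$, and by $Ce^{-cr}$ if one derivative is taken in $x$. Thus, on $\|x\|\le2M^2$, we have $\|\nabla_x\psi\|\le C$, the derivatives of order at most two are $\tilde O(1)$, and those of order three are $\tilde O(1/\varrho)$. By (11) and (13),

$$\mathbb E_i\Delta\psi=\eta\big[F(y)-F_0(y-x^k)+\tilde O(\varrho)\big]. \tag{14}$$

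Let $N$ be the martingale part of $\psi(x_i,y_i)$, with $N_0=0$. Its increments are $-\langle\nabla_x\psi,z\rangle+o(\sqrt\eta)$. Furthermore,

$$-\partial_{x^k}\psi=\int_0^\infty\big(e^{-rD^{1/2}HD^{1/2}}\big)_{kk}\,F_{v_r}'(y-\langle m_r,x\rangle)\,dr,$$

and the integrand is positive. So, for every fixed $C_1$,

$$|\Delta N|\le C\sqrt\eta,\qquad \mathbb E_i(\Delta N)^2\ge c(C_1)\,\eta\,\mathbf 1\{\|x\|\le C_1,\ |y|\le1\}. \tag{15}$$

*Step 3: averaging the sign.* Let $\omega(u)=F_0(u+\varrho)-F_0(u-\varrho)$. Since $\omega(u)\ge ce^{-u^2/(2\varrho^2)}$, we have

$$|\vartheta_i-F_0(y-x^k)|\le C\omega(y-x^k).$$

Apply (14) to $\psi(x,y+\varrho)-\psi(x,y-\varrho)$. As $F$ is uniformly Lipschitz, this yields $\mathbb E\sum_{i<I\wedge\nu}\eta\,\omega(y_i-x_i^k)=\tilde O(\varrho/\varepsilon)$. Define

$$Y_m=y_0+c_*\varepsilon\Big(\eta\sum_{i<m}F(y_i)+N_m\Big).$$

Summing (13) and (14) gives $\mathbb E\max_m|y_m-Y_m|=\tilde O(\varrho)$. Hence, with probability $1-o(1)$,

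$$|y_m-Y_m|\le\varepsilon^{1/2+\kappa}\quad\text{for all }m\le I\wedge\nu. \tag{16}$$

*Step 4: instability.* Let $\nu'$ be the minimum of $I$, $\nu$, the first violation of (16), and the first $m$ with $|Y_m|\ge M^4$. By (8), $\mathbb E\sum_{i<\nu'}\eta\|x_i\|^2\le C(M^2+\eta\mathbb E\nu')$. We can therefore fix $C_1$ so that

$$\mathbb E\sum_{i<\nu'}\eta\mathbf 1\{\|x_i\|\le C_1\}\ge\tfrac12\eta\,\mathbb E\nu'-CM^2. \tag{17}$$

Let $\Gamma(Y)=\log(A\varepsilon+Y^2)$, where $A\ge1$ is a large constant. Write $\mathbb E_i(\Delta Y)^2=\varepsilon^2\eta J_i$, so that $J_i\le C$. Using $|\Gamma'|\le\varepsilon^{-1/2}$ and $|\Gamma'''|\le C\varepsilon^{-3/2}$, we obtain for $i<\nu'$

$$\frac{\mathbb E_i\Delta\Gamma}{\varepsilon\eta}=c_*\Gamma'(Y)F(Y)+\frac\varepsilon2\Gamma''(Y)J_i+O(\varepsilon^\kappa).$$

Note that $YF(Y)\ge c\min(Y^2,|Y|)$. There are two cases.

- If $Y^2\le A\varepsilon/2$, the first term is nonnegative. By (15), the second is at least $cA^{-1}\mathbf 1\{\|x\|\le C_1\}$.
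- If $Y^2>A\varepsilon/2$, the first term is at least $c\min(1,1/|Y|)$, with $c$ independent of $A$. The second is at most $C\min(1/A,\varepsilon/Y^2)$ in absolute value. For large $A$ and small $\varepsilon$, this is less than half of the first.

In both cases,

$$\mathbb E_i\Delta\Gamma\ge\varepsilon\eta\big[cM^{-4}\mathbf 1\{\|x\|\le C_1\}-C\varepsilon^\kappa\big].$$

Up to $\nu'$, $\Gamma$ increases by at most $C\log(1/\varepsilon)$. With (17), this gives $\eta\mathbb E\nu'\le CM^4\log(1/\varepsilon)/\varepsilon=o(I\eta)$. So, with probability $1-o(1)$, $|y|$ reaches $M^4-1$ before $I$.

While $|y|\ge2M^2$, the drift in (13) has the sign of $y$. The martingale part of $y$ is uniformly $o(1)$. Hence $|y_I|\ge M^4-2$, and $|w_I^k|\ge M^4/2$. ∎

### A.5 Trapping in an orthant

The growth of the gains is measured by the function

$$W(v)=\|v\|_1^{1-\lambda}\prod_k|v^k|^\beta,\qquad\text{for which}\qquad\partial_k\log W(v)=\frac{d^k(\varphi(v))}{v^k}. \tag{18}$$

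It is homogeneous of degree one, and $W(v)\le\|v\|_1$.

**Lemma 5.** *Let $t$ be interior. With probability at least $1/2$, $\theta_n\to\theta^\star$ and all the conclusions of Theorem 1 hold with $s=\operatorname{sign}(S_t)$.*

**Proof.** Apply Lemma 3 repeatedly, using the end of each window as the next reference time. Denote these times by $t_0=t<t_1<\cdots$, and their parameters by $\varepsilon_m,M_m$. Put $R_m=\|S_{t_m}\|_1$ and

$$h_m=(t_{m+1}-t_m)/R_m^2=M_m^2\varepsilon_m(1+O(\varepsilon_m)).$$

If window $m$ succeeds, then $|S_{t_{m+1}}|=|S_{t_m}|+R_mh_m[b_s(\pi_{t_m})+O(1/M_m)]$. Therefore

$$\pi_{t_{m+1}}=\pi_{t_m}+h_m\big[V_s(\pi_{t_m})+O(1/M_m)\big], \tag{19}$$

$$R_{m+1}^2-R_m^2=(t_{m+1}-t_m)\big[2\bar b_s(\pi_{t_m})+O(1/M_m)\big]. \tag{20}$$

We check by induction that Lemma 3 remains applicable as long as the windows succeed.

*Admissibility.* By (20), $R_m^2\le K't_m$ with $K'=K+2\sup|\bar b_s|+1$. The condition on $x$ is renewed by $\|x_I\|\le M/2$.

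*Interiority.* This condition reads $\pi_{t_m}^k\ge M_m^3\varepsilon_m$. In one window, its right side changes by $\tilde O(\varepsilon_m^2)=o(h_m)$. By Proposition 1(a), a coordinate below $c_0$ gains at least $c_0h_m/2$. Any other coordinate stays above $c_0/2$. So the condition persists, and

$$\min_k\pi_{t_m}^k\ge\frac{c_0}2\min\Big(1,\sum_{j<m}h_j\Big).$$

*Smallness of $\varepsilon_m$.* Until $\sum_{j<m}h_j$ first exceeds one, we have $R_m\asymp R_0$ and $t_m-t\le CR_0^2$. Afterwards $W(S_{t_m})\asymp R_m$. By (18) and Proposition 1(b), $\log W$ then gains at least $c_0h_m/2$ per window, so $W^2$ gains at least $c(t_{m+1}-t_m)$. In both phases,

$$R_m^2\ge c(R_0^2+t_m-t). \tag{21}$$

Since $R_0^2\le Kt$ and $n\gamma_n$ increases, $\gamma_{t_m}(R_0^2+t_m-t)\ge\varepsilon^{-2}/K$. Also $\gamma_{t_m}(t_m-t)\ge c\sum_{t<n\le t_m}\gamma_n\ge cm$. Thus

$$\varepsilon_m^{-2}\ge c(K)(\varepsilon^{-2}+m).$$

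The constant $c(K)$ does not depend on the threshold for $\varepsilon$, so the induction closes.

The probability that some window fails is at most $C\sum_m(\varepsilon^{-2}+m)^{-2}\le C\varepsilon^2$. Suppose that none fails. Within the windows, $\|X_n\|\le C\sqrt\eta M^2\to0$, the signs do not change, and the relative variation of $S_n$ tends to zero.

Part (a) follows from (20), (21) and the lower bound on $\pi^k$. Since $\tau_{t_{m+1}}-\tau_{t_m}\sim h_m$, Gronwall's lemma applied to (19) gives the tracking property in (b). Applying that property forward and backward along convergent subsequences shows that the limit set is invariant. Summing (20) gives (c). ∎

### A.6 Escape from the origin

**Lemma 6.** *Consider a sequence of conditional laws with reference times $t\to\infty$ and $(w_0,x_0)\to(\bar w,\bar x)$. Let $s$ be a sign vector with $s^k\bar w^k\ge0$ for all $k$. Let $O\subset\mathcal P^\circ$ be open and nonempty, and let $\bar\varepsilon>0$. Then the following event has probability bounded away from zero for large $t$: some later time is $1$-admissible and interior, with signs $s$, with $\pi\in O$, and with $\varepsilon\le\bar\varepsilon$.*

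**Proof.** We may assume that $O$ is relatively compact in $\mathcal P^\circ$. By (6)–(8), the processes $r\mapsto(w_{\lfloor r/\eta\rfloor},x_{\lfloor r/\eta\rfloor})$ are tight, with continuous limit points. By the portmanteau theorem, it suffices to prove the following. For every $R$, every limit point enters with positive probability the open set

$$\{\operatorname{sign}(w)=s,\quad\varphi(w)\in O,\quad\|w\|_1>R,\quad\|x-\bar x\|<2\}. \tag{22}$$

*Entering the orthant.* In any limit, (7) gives $w_r=\bar w+\int_0^rHx_u\,du+N_r$. The $N^k$ are orthogonal continuous martingales with $\sigma_k^2r\le\langle N^k\rangle_r\le\sigma_k^2r/\beta$. By Knight's theorem (B.1), $N^k=\mathsf B^k(\langle N^k\rangle)$ for independent Brownian motions $\mathsf B^k$. The event

$$s^k\mathsf B^k(v)\ge\sqrt r\quad\text{for all }k\text{ and all }v\in[\sigma_k^2r,\sigma_k^2r/\beta]$$

has a positive probability that does not depend on $r$. Take $r$ small and use the continuity of $x$. With positive probability, $w_r$ lies in the open orthant $s$ and $\|x_r-\bar x\|<1$.

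*Moving within the orthant.* There the coefficients are smooth, and (6)–(7) identify the generator of the limit as

$$E_0+\sum_k\Big[\frac{\sigma_k^2d^k}2E_k^2-d^k(Hx)^kE_k\Big],$$

where

$$E_k=\partial_{x^k}-a^k\partial_{w^k},\qquad E_0=-\frac12\sum_k\sigma_k^2(\partial_ka^k)\,\partial_{w^k}.$$

By the support theorem (B.2), the process can follow any trajectory of $E_0+\sum_kc_k(r)E_k$ within the orthant. Large controls approximate the flows of $\pm E_k$. Commutators of these flows approximate the flows of

$$[E_j,E_k]=\frac{(1-\lambda)s^js^ka^ja^k}{\|w\|_1^2}\big(a^kw^k\partial_{w^k}-a^jw^j\partial_{w^j}\big).$$

First follow $E_0$. It fixes $x$, increases every $|w^k|$, and increases $\|w\|_1^2$ at a rate bounded below. So it eventually reaches $W(w)>R$.

By (18), the brackets fix $x$ and span the tangent space of each level set of $W$. Within the orthant, such a level set is a radial graph over $\mathcal P^\circ$, hence connected. The flows of the brackets therefore lead to a point of this level set with $\varphi(w)\in O$. That point belongs to (22). ∎

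### A.7 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $\mathcal E$ be the event that the conclusions hold. Fix $K$. We claim that $\mathbb P(\mathcal E|\mathcal F_t)\ge c(K)>0$ for all large $t\in T\mathbb N$ such that

$$\|X_t\|\le K\sqrt{\gamma_t}\quad\text{and}\quad\|S_t\|_1^2\le Kt. \tag{23}$$

If $\|w_0\|_1$ exceeds a large constant, Lemmas 4 and 5 give the lower bound $1/4$. Otherwise $(w_0,x_0)$ lies in a compact set. A sequence of such states with $t\to\infty$ and conditional probabilities tending to zero would have a convergent subsequence, contradicting Lemmas 6 and 5. This proves the claim.

On $\Omega^\star$, we have $\nu_0=\infty$ for some $n_0$. By Lemma 1 and Fatou's lemma, (23) then holds infinitely often for some integer $K$, almost surely. Since $\mathbb P(\mathcal E|\mathcal F_t)\to\mathbf 1_{\mathcal E}$ almost surely, the theorem follows. ∎

**Proof of Theorem 2.** Choose $\rho>0$ such that the closed $\rho$-neighborhood $\mathcal N$ of $\mathcal A$ lies in $\mathcal P^\circ$ and is uniformly attracted. Choose $L$ such that $\Phi_r^s(\mathcal N)$ lies within $\rho/2$ of $\mathcal A$ for all $r\ge L$.

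Apply Lemma 6 with $\bar w=0$ and $O=\operatorname{int}\mathcal N$, and then Lemma 5. If $\bar\varepsilon$ is small, the steps and errors in (19) are uniformly small. By Gronwall's lemma, the scheme returns to $\mathcal N$ after a time between $L$ and $L+1$, and does so forever. Its limit set is thus an invariant subset of $\Phi^s_{[0,L+1]}(\mathcal N)$. This set is uniformly attracted to $\mathcal A$, so the limit set lies in $\mathcal A$. ∎

**Proof of Theorem 3.** (a) Fix $L$, and choose a reference time $t'\in T\mathbb N$ with $\gamma_{t'}(t-t')\to L$. By Theorem 1, $\|w_0\|\to\infty$ and $\pi_t-\pi_{t'}\to0$. By Lemma 1, $x_0$ is tight.

Along any sequence of conditional laws for which $\|w_0\|\to\infty$ and $(x_0,\pi_{t'})$ converges, (6)–(7) show that $x$ converges to the Ornstein–Uhlenbeck process with frozen $D$. As $L\to\infty$, its law at time $L$ tends to $\mathcal N(0,\Sigma)$, uniformly in $D$ and in bounded starting points. So, for bounded Lipschitz $\phi$,

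$$\mathbb E\big[\phi\big(\Sigma(\pi_t)^{-1/2}X_t/\sqrt{\gamma_t}\big)\big|\mathcal F_{t'}\big]\to\mathbb E\phi(Z)$$

in $L^1$, letting first $t$ and then $L$ tend to infinity. Since $t'\to\infty$, this gives the joint convergence.

(b) By (1) and Assumption 2,

$$S_t=H\sum_{n<t}X_n+\mathcal M_t+O\Big(1+\sum_{n<t}(\|X_n\|^2+\gamma_n)\Big),$$

with a finite random constant. Here $\mathcal M$ is the martingale with increments

$$\mathbf 1\{\|X_n\|\le r_0\}\big(S_{n+1}-S_n-\mathbb E[g_n|\mathcal F_n]\big).$$

By Lemma 1, the remainder is $O_{\mathbb P}(t^{1-\alpha})=o_{\mathbb P}(\sqrt t)$. The increments of $\mathcal M$ are bounded, and their conditional covariances converge to $\Lambda D_\infty^{-1}$. Conclude with (B.3) and Theorem 1(c). ∎

### A.8 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** By (3), $B=0$. Hence $b_s^k=\pi^kq_k(\pi^k)$, where

$$q_k(v)=\frac{(1-\lambda)\sigma_k^2(1-v)}{2v\,((1-\lambda)v+\beta)^2}.$$

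Each $q_k$ decreases strictly from $\infty$ to $0$ on $(0,1]$. So there is a unique $\pi_*\in\mathcal P^\circ$ at which the values $q_k(\pi_*^k)$ coincide. Their common value is $\bar b_s(\pi_*)$. Along the flow,

$$\frac d{d\tau}\sum_k\pi_*^k\log\frac{\pi_*^k}{\pi^k}=\sum_k(\pi^k-\pi_*^k)\big(q_k(\pi^k)-q_k(\pi_*^k)\big),$$

which is negative unless $\pi=\pi_*$. Maximizing this entropy over a compact invariant subset of $\mathcal P^\circ$ shows that the subset is $\{\pi_*\}$. Apply Theorem 1(b) and (c). ∎

**Proof of Theorem 5.** By (3),

$$2B_{12}=\frac{(\sigma_2^2-\sigma_1^2)H_{12}}{d^1H_{11}+d^2H_{22}}\ne0.$$

Put $y=\pi^1d^1/(\pi^2d^2)$. By (4), $V_s^1$ is a positive multiple of

$$G=\sigma_1^2/y-\sigma_2^2y-2s^1s^2B_{12}.$$

As $\pi^1$ goes from $0$ to $1$, $G$ goes from $+\infty$ to $-\infty$.

Differentiate with respect to $\log(d^1/d^2)$. The logarithmic derivative of $y$ exceeds one, and that of $|B_{12}|$ lies in $(-1,1)$. At a zero of $G$, it follows that

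$$G'<-(\sigma_1^2/y+\sigma_2^2y)+|\sigma_1^2/y-\sigma_2^2y|<0.$$

The zero is therefore unique and attracting, and it is the only compact invariant subset of $\mathcal P^\circ$. This proves (5). The two zeros differ because $B_{12}\neq0$, and Theorem 2 applies to each.

Finally, $(H\Sigma)_{12}/(H\Sigma)_{21}=-d^2/d^1$, so the two covariance matrices differ. Theorem 3(a) gives the mixture. It is not Gaussian, since some linear projection has positive excess kurtosis. ∎

### A.9 Proof of Theorem 6

In this subsection, coordinates are subscripts and all new letters are local. Take $s=(1,1,1,1)$. By Theorem 2 and the invariance of the limit set, it suffices to find parameters for which $V_s$ has a hyperbolic attracting periodic orbit in $\mathcal P^\circ$. Call such an orbit a *stable cycle*. Stable cycles persist under small $C^1$ perturbations. Since $V_s$ extends smoothly to $\lambda=0$ on $\mathcal P^\circ$, we may take $\lambda=0$.

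*Step 1: one dominant variance.* Let $P\succ0$ be a $3\times3$ matrix, $\ell\in\mathbb R^3$ and $n\in(0,\infty)^3$. For small $\epsilon>0$, set

$$H=\begin{pmatrix}P/\epsilon&-\epsilon^2\ell\\-\epsilon^2\ell^\top&1\end{pmatrix}\succ0,\qquad\Lambda=2\,\mathrm{Diag}(\epsilon^4n,1).$$

Write $\pi_k=\epsilon u_k$ for $k\le3$, and $\mathsf U=\mathrm{Diag}(u)$. As $\epsilon\to0$, $HD$ tends to the block diagonal matrix with blocks $P\mathsf U$ and $1$. For $j,k\le3$, equation (3) gives

$$B_{jk}=O(\epsilon^3),\qquad B_{4k}=\epsilon^2\big((\mathrm{Id}+P\mathsf U)^{-1}\ell\big)_k+O(\epsilon^3).$$

Also $\bar b_s=\epsilon\sum_ju_j+O(\epsilon^2)$. In the variables $u$, the field $V_s/\epsilon$ therefore converges to

$$\dot u_k=\big((\mathrm{Id}+P\mathsf U)^{-1}\ell\big)_k+\frac{n_k}{u_k^2}-u_k\sum_ju_j. \tag{24}$$

The convergence is locally $C^1$, because the rescaled field is analytic in $(\epsilon,u)$ at $\epsilon=0$. It suffices to find a stable cycle of (24), and by persistence we may allow $n_3=0$.

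*Step 2: two small weights.* With a new small $\epsilon$, write $u=(\epsilon y_1,\epsilon y_2,1+\epsilon z)$. Take $P_{12}=0$, $P_{33}=1$, $\ell_3=2$ and $n_3=0$. For $k=1,2$, take

$$P_{kk}=A_k/\epsilon,\qquad P_{k3}=-2m_k,\qquad\ell_k=-2m_k+\epsilon c_k,\qquad n_k=\epsilon^3r_k,$$

where $A_k,r_k>0$. Then $P\succ0$ for small $\epsilon$. The vector $v=(\mathrm{Id}+P\mathsf U)^{-1}\ell$ is analytic at $\epsilon=0$, with

$$v_3=1-\frac{\epsilon z}2+O(\epsilon^2),\qquad v_k=\epsilon\,\frac{c_k+m_kz}{1+A_ky_k}+O(\epsilon^2).$$

So (24) converges locally in $C^1$, on $\{y_1,y_2>0\}$, to

$$\dot z=-\tfrac52z-y_1-y_2,\qquad\dot y_k=\frac{c_k+m_kz}{1+A_ky_k}+\frac{r_k}{y_k^2}-y_k. \tag{25}$$

It suffices to find a stable cycle of (25), and we may allow $A_2=r_1=0$.

*Step 3: a supercritical Hopf bifurcation.* For small $h>0$, take

$$A_1=1,\quad A_2=r_1=0,\quad r_2=h^{9/2},\quad m_1=-91/2,\quad m_2=m.$$

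Choose $c_1,c_2$ so that $(z,y_1,y_2)=(-\frac25(1+h),1,h)$ is an equilibrium. With $\rho=1+2h^{3/2}$, the Jacobian there is

$$J=\begin{pmatrix}-5/2&-1&-1\\-91/4&-3/2&0\\m&0&-\rho\end{pmatrix}.$$

Its characteristic polynomial is

$$(\xi+\tfrac52)(\xi+\tfrac32)(\xi+\rho)-\tfrac{91}4(\xi+\rho)+m(\xi+\tfrac32).$$

At $(m,\rho)=(16,1)$, this equals $(\xi+5)(\xi^2+1)$. Implicit differentiation at the root $\xi=\mathrm i$ gives

$$\operatorname{Re}\partial_m\xi=-\tfrac7{104},\qquad\operatorname{Re}\partial_\rho\xi=-\tfrac{10}{13}.$$

For small $h$, a pair of eigenvalues thus crosses the imaginary axis transversally at some $m(h)$, with $m(h)\to16$. The third eigenvalue is close to $-5$.

Let $\mathsf q$ be a unit critical eigenvector, and let $\mathsf p$ be the adjoint eigenvector with $\langle\mathsf p,\mathsf q\rangle=1$. Then $\bar{\mathsf p}_3\mathsf q_3=-\partial_\rho\xi$, whose real part tends to $10/13$. In particular, $\mathsf q_3$ stays away from zero.

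As $h\to0$, all second and third derivatives of (25) at the equilibrium remain bounded, except for $\partial_{y_2}^3\dot y_2=-24h^{-1/2}$. So the coefficient in (B.4) is

$$l_1=-24h^{-1/2}|\mathsf q_3|^2\operatorname{Re}(\bar{\mathsf p}_3\mathsf q_3)+O(1),$$

which is negative for small $h$. The bifurcation produces a stable cycle of (25). ∎

## Appendix B. Auxiliary Results

**(B.1) Knight's theorem** (Revuz and Yor, 1999, Theorem V.1.9). Let $N^1,\dots,N^p$ be pairwise orthogonal continuous local martingales, started at zero, whose brackets tend to infinity. Then $N^k=\mathsf B^k(\langle N^k\rangle)$ for independent Brownian motions $\mathsf B^k$.

**(B.2) Support theorem** (Stroock and Varadhan, 1972, after localization). Consider a diffusion with generator $A_0+\frac12\sum_kA_k^2$, where the $A_k$ are smooth vector fields on an open set. Take a trajectory of $A_0+\sum_kc_k(r)A_k$ on a finite time interval, with piecewise smooth controls, that stays in this set. Started at the same point, the diffusion remains within any given distance of the trajectory with positive probability.

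**(B.3) Stable martingale limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Let $\mathcal M$ be a martingale with bounded increments whose conditional covariances converge almost surely to a random matrix $\Xi$. Then $\mathcal M_t/\sqrt t\rightsquigarrow\Xi^{1/2}Z$, jointly with any fixed random variable.

**(B.4) Hopf bifurcation** (Kuznetsov, 2004, Sections 3.5 and 5.4). Consider a smooth one-parameter family of vector fields with an equilibrium. Suppose that a simple pair $\pm\mathrm i\omega$, $\omega>0$, of eigenvalues of the Jacobian $J$ crosses the imaginary axis transversally, and that the other eigenvalues have negative real parts. Let $J\mathsf q=\mathrm i\omega\mathsf q$, $J^\top\mathsf p=-\mathrm i\omega\mathsf p$ and $\langle\mathsf p,\mathsf q\rangle=\sum_j\bar{\mathsf p}_j\mathsf q_j=1$. With $f_2,f_3$ the second and third differentials of the field, put

$$l_1=\operatorname{Re}\Big\langle\mathsf p,\ f_3(\mathsf q,\mathsf q,\bar{\mathsf q})-2f_2\big(\mathsf q,J^{-1}f_2(\mathsf q,\bar{\mathsf q})\big)+f_2\big(\bar{\mathsf q},(2\mathrm i\omega-J)^{-1}f_2(\mathsf q,\mathsf q)\big)\Big\rangle.$$

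If $l_1<0$, then a small hyperbolic attracting periodic orbit exists for parameters on one side of the crossing.
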